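\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Lb}{\mathbf L}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{An All-or-Nothing Transition for Changepoint Detection\\ over Bounded-Degree Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

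\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing, in Gaussian noise, whether a signal on an $n$-vertex graph is constant or takes two values separated by a cut of sparsity at most $\rho$. The graph is drawn from a configuration model with bounded degrees and a bounded number of communities, in which every vertex type has frequency bounded away from zero. We prove that the minimax rate jumps at an explicitly defined threshold $\rho_c(G)$. For any fixed $\eps>0$, a constant signal-to-noise ratio suffices when $\rho<\rho_c-\eps$. When $\rho\ge\rho_c+\eps$, every test needs order $n^{1/4}$, the rate of the $\chi^2$ test that ignores the graph. A single near-linear-time test, given the community labels but not $\rho$, attains both rates. For random regular graphs, $\rho_c$ is the value of the sparsest cut. So on almost every regular graph of fixed degree, neither the spectral scan statistic nor any other procedure improves on the $\chi^2$ rate once $\rho$ exceeds its smallest feasible value by $\eps$.
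\end{abstract}

\section{Introduction}

This paper asks how much a known graph can help in deciding whether a noisy signal on its vertices is constant. In the formulation of \citet{SRS12}, the alternative is that the signal takes two values, separated by a cut of sparsity at most $\rho$. Those authors relaxed the generalized likelihood ratio statistic to the spectral scan statistic (SSS), and bounded the signal-to-noise ratio (SNR) that it needs in terms of the Laplacian spectrum. The benchmark is the energy detector, a $\chi^2$ test that never looks at the edges and needs an SNR of order $n^{1/4}$. On trees and lattices, the spectral guarantees are powers of $n$ that improve gradually as $\rho$ decreases.

We determine how far these guarantees can be improved on bounded-degree random graphs, with or without communities. For fixed $\rho>0$, the SSS guarantee on such graphs has order $n^{1/2}$. The later graph Fourier scan statistic \citep{SRS16} lowers it to $n^{1/4}$. We show that, outside an arbitrarily short interval of $\rho$, only two things can happen. Either every admissible cluster correlates with bounded-radius features of the vertices, and constant SNR suffices, or no test beats the rate of the energy detector.

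The main difficulty is the lower bound. On a random cubic graph with fixed $\rho<1$, for example, every admissible cluster contains a positive fraction of the vertices, so only boundedly many can be disjoint. Near the smallest feasible $\rho$, the admissible clusters are the near-optimal solutions of a sparsest cut problem. We construct a prior on them without knowing what they look like or what the optimal value is.

{\bf Contributions.} All random-graph results concern the model of Definition \ref{def:model}. (1) We define a threshold $\rho_c(G)$ and prove that, outside any fixed window around it, the required SNR is constant below the threshold and of order $n^{1/4}$ above it. (2) We give a simple statistic that attains both rates without knowledge of $\rho$. (3) For random regular graphs we show that the easy phase is empty. (4) For random lifts of regular graphs we bound $\rho_c$ on both sides. The bounds show that both phases occur, and that the threshold can lie strictly above the one for the spectral relaxation.

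{\bf Related Work.} The closest lower bound is due to Sharpnack, Rinaldo and Singh and is stated as Theorem 2(b) of \citet{SRS16}. If $m$ disjoint clusters of equal size and sparsity at most $\rho/2$ nearly cover the graph, it shows that an SNR of order $m^{1/4}$ is necessary. On random $d$-regular graphs with fixed $\rho<d-2$ this gives only a constant, whereas we obtain $n^{1/4}$ down to the sparsest cut value plus $\eps$. \citet{SKS13} treat clusters of bounded absolute cut size, and \citet{ACD11} treat geometric classes. The second moment method that we use is standard \citep{IS03,ABDL10}. So is the rate $n^{1/4}$ of the energy detector, which supersedes the rate $n^{1/2}$ stated in the 2012 preprint; see \citet[Theorem 3]{SRS16}.

Two ideas in our proof come from the work of \citet{Cha09} on the Sherrington--Kirkpatrick model. One is to obtain nearly orthogonal near-optimal states by perturbing the disorder. The other is to pass from large perturbations to small ones by H\"older's inequality. \citet{CHL18} found exponentially many such states in mixed even $p$-spin models, and \citet{CKS24} proved disorder chaos in diluted spin glasses. Those models have sign-symmetric random couplings. An unweighted graph has none, and we use the automorphisms of a percolated subgraph instead. Near-orthogonality alone does not give the rate $n^{1/4}$, and we close the gap with the transportation inequality of \citet{Mar86}.

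\subsection{Problem Setup}

Let $G=(V,E)$ be a known graph with $|V|=n$. We observe $y\sim N(\beta,\sigma^2\Ib)$ in $\RR^V$, with $\sigma$ known. Let $\Lb$ be the combinatorial Laplacian and $\Kb=\Ib-\one\one^\top/n$. For $\emptyset\ne C\subsetneq V$, with complement $\bar C$ and edge boundary $\partial C$, put
\[
x_C=\frac{\Kb\one_C}{\|\Kb\one_C\|},\qquad
\phi(C)=\frac{n|\partial C|}{|C||\bar C|}=x_C^\top\Lb x_C,\qquad
\Ccal(\rho)=\{C:\phi(C)\le\rho\}.
\]
This is the class formally defined in \citet{SRS12}. It does not require $C$ or $\bar C$ to be connected. It is nonempty exactly when $\rho$ is at least $\phi_*(G)=\min_C\phi(C)$. The null and alternative are
\[
\Theta_0=\{\mu\one:\mu\in\RR\},\qquad
\Theta_1=\{\beta=\mu\one+\delta\one_C:\ \mu,\delta\in\RR,\ C\in\Ccal(\rho),\ \|\Kb\beta\|\ge\eta\},
\]
and the SNR is $\eta/\sigma$.

\begin{definition}
The {\bf risk} of a test $T$ is $\sup_{\Theta_0}\PP_\beta\{T=1\}+\sup_{\Theta_1}\PP_\beta\{T=0\}$, where an empty supremum is zero. The minimax risk $\Rcal_G(\rho,\eta)$ is its infimum over all tests, which may depend arbitrarily on $G$, $\rho$, $\eta$ and $\sigma$. A sequence $b_n$ is the {\bf critical SNR} if $\Rcal_G\to0$ whenever $\eta/\sigma=\omega(b_n)$ and $\Rcal_G\to1$ whenever $\eta/\sigma=o(b_n)$. For random $G$ the limits are in probability.
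\end{definition}

\begin{definition}[Block configuration model]\label{def:model}
Fix integers $q\ge1$ and $\Delta\ge2$ and a number $\theta>0$. Each vertex $v$ belongs to one of $q$ communities and has $d_b(v)$ half-edges aimed at community $b$, where $\sum_bd_b(v)\le\Delta$. Its {\bf type} consists of its community and the vector $(d_b(v))_b$. We assume that every type that occurs is shared by at least $\theta n$ vertices.

Let $\Hcal_{ab}$ be the set of half-edges of community $a$ aimed at $b$. We assume that $|\Hcal_{ab}|=|\Hcal_{ba}|$ and that $|\Hcal_{aa}|$ is even. A {\bf pairing} $M$ consists of a perfect matching of each $\Hcal_{aa}$ and a perfect matching between $\Hcal_{ab}$ and $\Hcal_{ba}$ for each $a<b$. We call these its diagonal and off-diagonal blocks. The graph $G(M)$ has one edge for each pair, and $G=G(M)$ for a uniformly random $M$.
\end{definition}

The model includes random regular graphs, graphs with a fixed bounded degree distribution, regular stochastic block models, and random lifts of a fixed graph. Loops and multiple edges are allowed. The probability that $G$ is simple is bounded away from zero for large $n$ \citep{Jan14}, so our results also hold for the uniform simple graph with the given types.

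{\bf Notation.} We write $\tilde y=\Kb y$, and \emph{whp} means with probability tending to one over the draw of $G$. Constants may always depend on $(q,\Delta,\theta)$. In all proofs we rescale so that $\sigma=1$, and in asymptotic arguments we take $n$ sufficiently large.

\section{Methods}

Our test groups vertices that look alike from nearby and compares the group means. The groups come from color refinement. The $0$-color of a vertex is its type. Its $(r+1)$-color consists of its $r$-color and the multiset of $r$-colors at the other ends of its half-edges. Let $k_r$ be the number of $r$-colors in $G$, and let $\Pi_r$ be the orthogonal projection that averages a vector over each $r$-color class.

Since $k_{r+1}+1\le(k_r+1)^{\Delta+1}$, the number $k_r$ is bounded for each fixed $r$. For $r_n=\lceil\log\log\log n\rceil$, the same recursion gives $k_{r_n}=n^{o(1)}$. Define
\begin{equation}\label{eq:threshold}
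\rho_r(G)=\min\{\phi(C):\|\Pi_rx_C\|\le1/r\},\qquad \rho_c(G)=\rho_{r_n}(G).
\end{equation}
Thus $\rho_c$ is the sparsity of the sparsest cut that is almost uncorrelated with local features. The minimum is over a nonempty family for $r\le r_n$ and large $n$, since a single vertex from a color class of size at least $r^2$ qualifies. The ranges of the $\Pi_r$ increase with $r$, so $\rho_r$ is nondecreasing.

We combine the group comparisons with the energy detector in the statistic
\[
\hat a=\max\left\{\ \max_{1\le r\le r_n}\frac{\|\Pi_r\tilde y\|^2}{2^rk_r\sigma^2},\ \ \frac{\|\tilde y\|^2/\sigma^2-(n-1)}{\sqrt n}\ \right\}.
\]
Given the graph and the community labels, $\hat a$ can be computed by sorting in time $O(r_nn\log n)$. It uses neither $\rho$ nor $\rho_c$.

\begin{proposition}\label{prop:upper}
Let $\tau\ge1$. The test that rejects when $\hat a>\tau$ has risk at most $13/\tau$ under either of the following conditions:
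\begin{enumerate}
\item[(i)] $\eta^2/\sigma^2\ge2\tau\sqrt n$;
\item[(ii)] for some $1\le r\le r_n$, we have $\rho<\rho_r(G)$ and $\eta^2/\sigma^2\ge4\tau r^22^rk_r$.
\end{enumerate}
\end{proposition}

The short proof is in the appendix. The statistic makes no use of the global structure of the graph. The next section shows that, at the level of rates and away from $\rho_c$, nothing is lost by this.

\section{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Let $G$ follow the block configuration model and fix $\eps>0$. There is a constant $A=A(\eps,q,\Delta,\theta)$ such that whp, simultaneously for all $\rho$ and all $\eta>0$,
\begin{align}
\rho<\rho_c(G)-\eps\quad&\Longrightarrow\quad \Rcal_G(\rho,\eta)\le A\,\frac{\sigma^2}{\eta^2},\label{eq:easy}\\
\rho\ge\rho_c(G)+\eps\quad&\Longrightarrow\quad 1-A\,\frac{\eta}{\sigma n^{1/4}}\le\Rcal_G(\rho,\eta)\le26\,\frac{\sigma^2\sqrt n}{\eta^2}.\label{eq:hard}
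\end{align}
Both upper bounds are attained by thresholding $\hat a$.
\end{theorem}

The critical SNR is therefore $n^{1/4}$ in \eqref{eq:hard}. It is $1$ in \eqref{eq:easy} whenever the class is nonempty, since even a known signal is undetectable at vanishing SNR. Both halves of the theorem rest on the following lower bound. It says that a single sparse cut that is uncorrelated with features of a \emph{fixed} radius already makes the problem maximally hard.

\begin{theorem}\label{thm:lower}
In the block configuration model, for every $\eps>0$ there are constants $r$ and $A$ such that whp
\[
\Rcal_G(\rho,\eta)\ge1-A\,\frac{\eta}{\sigma n^{1/4}}\qquad\text{for all }\rho\ge\rho_r(G)+\eps\text{ and all }\eta>0.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $r$ from Theorem \ref{thm:lower} and work on its event. Since $r\le r_n$, we have $\rho_r\le\rho_c$, which gives the lower bound in \eqref{eq:hard}. The upper bound is Proposition \ref{prop:upper}(i) with $\tau=\eta^2/(2\sqrt n)$, and is trivial if this is less than one.

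Suppose that $\rho_c>\rho_r+\eps$, and take $\rho=\rho_r+\eps$ and $\eta=n^{1/8}$. Proposition \ref{prop:upper}(ii) at depth $r_n$ gives $\Rcal_G\le n^{-1/4+o(1)}$, contradicting Theorem \ref{thm:lower}. Hence $\rho_c-\eps\le\rho_r$. Now \eqref{eq:easy} follows from Proposition \ref{prop:upper}(ii) at the fixed depth $r$.
\end{proof}

The proof of Theorem \ref{thm:lower} uses three lemmas, proved in the appendix. The first handles small clusters.

\begin{lemma}\label{lem:small}
For every $\eps>0$ there are $\alpha\in(0,1/2)$, $c>0$ and $m_0$ such that the following holds whp. For every nonempty $C$ with $|C|\le\alpha n$, there are at least $cn$ disjoint sets $T$, of a common size $m\le m_0$, that satisfy
\[
|\partial T|/|T|\le|\partial C|/|C|+\eps/2.
\]
\end{lemma}

For large clusters we rewire a small fraction of the edges and choose a comparable cluster in the new graph. Call a law $\pi$ on subsets of $V$ {\bf $(\gamma,c)$-spread} if independent draws $D,D'$ from $\pi$ satisfy
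\[
\PP\{|\one_D^\top\Kb\one_{D'}|>\gamma n\}\le e^{-cn}.
\]

\begin{lemma}\label{lem:spread}
For all $\zeta,\gamma\in(0,1)$ there are an integer $r\ge1$ and $c>0$ such that the following holds whp. For every $C$ with $\|\Pi_rx_C\|\le1/r$, there is a $(\gamma,c)$-spread law supported on sets $D$ with $|D|=|C|$ and $|\partial D|\le|\partial C|+\zeta n$.
\end{lemma}

A spread law need not be a hard prior. All its draws could have correlation of order $\sqrt\gamma$ with one fixed vector, and a linear test would then succeed at constant SNR. We need overlaps of order $\sqrt n$ instead of $\gamma n$. The next lemma, which does not involve the graph, achieves this by moving few vertices.

\begin{lemma}\label{lem:repair}
Fix $\alpha\in(0,1/2)$ and $\gamma,c>0$, and put $N=\lceil1/c\rceil$. Let $n$ be large, and let $D$ have a $(\gamma,c)$-spread law on sets of size $pn$, where $p\in[\alpha,1-\alpha]$. There are a fixed partition $V=V_1\cup\dots\cup V_N$ and a random set $B$, coupled with $D$, such that
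\[
\EE|B\triangle D|\le n\sqrt{2\gamma/\alpha}
\]
and, for each $j$, the coordinates of $\one_B$ in $V_j$ are independent Bernoulli$(p)$ variables.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\beta,\beta'$ are independent draws from a prior on $\Theta_1$, comparison with the null point $0$ gives the standard bound
\begin{equation}\label{eq:second}
\Rcal_G(\rho,\eta)\ge1-\tfrac12\sqrt{\chi^2},\qquad \chi^2=\EE\exp(\beta^\top\beta')-1.
\end{equation}
It suffices to find a prior with $\chi^2=O(\eta^2/\sqrt n)$ when $\eta\le n^{1/4}$. For larger $\eta$ the claim is trivial with $A\ge1$.

\emph{Choice of constants.} Take $\alpha$ from Lemma \ref{lem:small}. Choose $\zeta\in(0,\alpha/2]$ so that, whenever $\alpha n\le|C|\le n/2$,
\begin{equation}\label{eq:cont}
\big||B|-|C|\big|\le\zeta n\ \text{ and }\ |\partial B|\le|\partial C|+(1+\Delta)\zeta n
\quad\Longrightarrow\quad\phi(B)\le\phi(C)+\eps.
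\end{equation}
This is possible because $b/(p(1-p))$ is increasing in $b$ and uniformly continuous for bounded $b$ and $p\in[\alpha/2,1-\alpha/2]$. Put $\gamma=\alpha\zeta^2/8$ and take $r$ from Lemma \ref{lem:spread}. Fix a graph satisfying the conclusions of Lemmas \ref{lem:small} and \ref{lem:spread}, and let $C$ attain $\rho_r(G)$. By complementation we may assume $|C|\le n/2$.

\emph{Case 1: $|C|\le\alpha n$.} With $c$ and $m$ from Lemma \ref{lem:small}, put $s=\lfloor\sqrt{cn}\rfloor$ and arrange $s^2$ of the sets $T$ in $s$ groups of $s$. Choose one set uniformly from each group, independently, and let $B$ be their union. Since $|B|=sm=O(\sqrt n)$ and $|\partial C|/|C|\le\min\{\phi(C),\Delta\}$,
\[
\phi(B)\le\frac{|\partial C|/|C|+\eps/2}{1-sm/n}\le\rho_r+\eps.
\]
Take $\beta=\delta\one_B$ with $\delta^2=2\eta^2/(sm)$. Then $\beta\in\Theta_1$, and
\begin{equation}\label{eq:blocks}
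1+\chi^2=\Big(1+\frac{e^{2\eta^2/s}-1}{s}\Big)^s\le\exp\big(e^{2\eta^2/s}-1\big).
\end{equation}
Thus $\chi^2=O(\eta^2/\sqrt n)$.

\emph{Case 2: $|C|>\alpha n$.} Put $p=|C|/n$. Draw $D$ from the law in Lemma \ref{lem:spread}, and let $B$ and $N$ be given by Lemma \ref{lem:repair}. Then $\EE|B\triangle D|\le\zeta n/2$, so the event $\mathcal E=\{|B\triangle D|\le\zeta n\}$ has probability at least $1/2$. On $\mathcal E$, \eqref{eq:cont} gives $B\in\Ccal(\rho)$, and also $|B||\bar B|/n\ge\alpha n/4$.

Let $w=\one_B-p\one$, without conditioning on $\mathcal E$. For every $u\in\RR^V$, H\"older's inequality across the parts and Hoeffding's lemma within each part give
\begin{equation}\label{eq:subg}
\EE e^{u^\top w}\le\prod_{j=1}^N\Big(\EE\exp\Big(N\sum_{v\in V_j}u_vw_v\Big)\Big)^{1/N}\le e^{N\|u\|^2/8}.
\end{equation}
For the prior, condition on $\mathcal E$ and take $\beta=\pm\delta w$, with an independent uniform sign and $\delta^2=4\eta^2/(\alpha n)$. This prior is supported on $\Theta_1$. The sign turns the exponential in \eqref{eq:second} into a hyperbolic cosine. As $\cosh-1\ge0$, removing the conditioning from both copies costs at most a factor of four. Applying \eqref{eq:subg} with $u=\pm\delta^2w'$ and $\|w'\|^2\le n$, we obtain
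\[
\chi^2\le4\,\EE\big[\cosh(\delta^2w^\top w')-1\big]
\le4\Big(\exp\Big(\frac{2N\eta^4}{\alpha^2n}\Big)-1\Big)=O(\eta^2/\sqrt n).\qedhere
\]
\end{proof}

For comparison, the SSS guarantee is $(\sum_{i>1}\min\{1,\rho/\lambda_i\})^{1/2}$, where the $\lambda_i$ are the eigenvalues of $\Lb$. The guarantee for the graph Fourier scan statistic is $(\sum_{i>1}\min\{1,\rho/\lambda_i\}^2)^{1/4}$. Since $\lambda_i\le2\Delta$, these have orders $n^{1/2}$ and $n^{1/4}$ for every fixed $\rho>0$, on both sides of the threshold.

\section{Specific Graph Models}

We now locate the threshold in two regular models, and then show that bounded degree alone does not imply the dichotomy. For $d\ge3$ write
\[
\lambda_*=d-2\sqrt{d-1},\qquad \kappa_d=\frac{2d}{\pi}\arccos\frac{2\sqrt{d-1}}{d}=\frac{2d}{\pi}\arcsin\frac{d-2}{d}<d-2.
\]

\subsection{Random Regular Graphs}

Here all vertices have the same color at every depth. So $\Pi_rx_C=0$ for all $C$, and $\rho_c=\phi_*$. Theorem \ref{thm:main} gives the following.

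\begin{corollary}\label{cor:regular}
Fix $d\ge3$ and $\eps>0$, and let $G$ be a uniformly random $d$-regular graph. For every choice of $\rho\ge\phi_*(G)+\eps$, the critical SNR is $n^{1/4}$.
\end{corollary}

For $\rho<\phi_*(G)$ there is nothing to detect. Apart from an arbitrarily short interval, then, the energy detector is rate optimal whenever the problem is meaningful. The upper bound in Proposition \ref{prop:lift} below gives $\phi_*(G)\le\kappa_d+o(1)$. For cubic graphs the corollary therefore covers every $\rho\ge0.65$, including the range below $1$ in which all admissible clusters have linear size by \eqref{eq:sparse}.

\subsection{Random Lifts}

Let $H$ be a fixed connected simple $d$-regular graph on $q$ vertices. A random lift replaces each vertex of $H$ by a community of $n/q$ vertices, and each edge by a uniform perfect matching. The color classes are the communities at every depth. Each cut of $H$ lifts to a cut of the same sparsity, so $\Ccal(\rho)$ is nonempty for $\rho\ge\phi_*(H)$.

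\begin{proposition}\label{prop:lift}
For a random lift of $H$ with $d\ge3$ and any fixed $\eps>0$, whp
\[
\lambda_*+\frac{\dist(\lambda_*,\ZZ)^2}{2d}-\eps\ \le\ \rho_c(G)\ \le\ \kappa_d+\eps.
\]
The upper bound also holds for random $d$-regular graphs.
\end{proposition}

For $d=4$ the two bounds, without $\eps$, are $0.562\ldots$ and $4/3$. Half of the $\ell\times\ell$ torus has sparsity $8/\ell$, so we obtain an example with both phases.

\begin{corollary}
Let $G$ be a random lift of the $\ell\times\ell$ torus, where $\ell\ge16$ is even and fixed. The critical SNR is $1$ for $8/\ell\le\rho\le0.56$, and it is $n^{1/4}$ for every fixed $\rho>4/3$.
\end{corollary}

The SSS replaces the cuts by all unit vectors $x\perp\one$ with $x^\top\Lb x\le\rho$. For fixed $\rho>\lambda_*$, a positive fraction of the eigenvalues of the lift lie below $\rho$ \citep{McK81}. The relaxed class then contains a sphere of dimension $\Omega(n)$, and detecting all its members requires an SNR of order $n^{1/4}$ \citep{IS03}. If $d-1$ is not a square, then $\lambda_*\notin\ZZ$, and Proposition \ref{prop:lift} puts $\rho_c$ strictly above $\lambda_*$. For fixed $\rho$ in between, the relaxation turns a problem solvable at constant SNR into a maximally hard one.

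\subsection{An Expander with a Pendant Path}

Outside the random model, intermediate rates can persist over a whole interval of $\rho$.

\begin{proposition}\label{prop:path}
Take a cubic graph on $n-m$ vertices with algebraic connectivity at least a fixed $\lambda_0>0$. Attach a path on $m$ vertices by one edge at its end, where $m\to\infty$ and $m\le n/2$. For every fixed $\rho\in(0,\lambda_0)$, the critical SNR is $m^{1/4}$.
\end{proposition}

\section{Discussion}

In the block configuration model, the graph helps at the level of rates only through local information: communities, degrees, and their bounded-radius refinements. Below the threshold this information reduces the required SNR to a constant. Once one sparse cut escapes it, a slightly larger class is as hard as the unstructured problem. Structured tests may still improve the constant in front of $n^{1/4}$.

Our argument leaves several questions unanswered. The constants deteriorate quickly as $\eps\to0$, and we do not describe the risk inside the window. We do not compute the limiting value of $\rho_c$. The lower bound uses clusters that may be disconnected, so it does not cover the variant in which both sides of the cut must be connected. Unbounded degrees and rare vertex types are also outside its scope.

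\newpage
\section{Appendix}

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Under the null, $\EE\|\Pi_r\tilde y\|^2=k_r-1$ and $\|\tilde y\|^2\sim\chi^2_{n-1}$. By the inequalities of Markov and Chebyshev,
\[
\PP\{\hat a>\tau\}\le\sum_{r\ge1}\frac{1}{2^r\tau}+\frac{2}{\tau^2}\le\frac3\tau.
\]
Under the alternative, write $\Kb\beta=\pm b\,x_C$ with $b\ge\eta$. Then $\|\tilde y\|^2$ has mean $n-1+b^2$ and variance at most $2n+4b^2$. In case (i), acceptance requires a deviation of at least $b^2/2$. This has probability at most $8n/b^4+16/b^2\le10/\tau$.

In case (ii), $\|\Pi_rx_C\|>1/r$ by \eqref{eq:threshold}. Let $u$ be the unit vector in the direction of $\Pi_r\Kb\beta$. Then $u^\top\tilde y$ is normal with variance one and mean greater than $\eta/r$. Acceptance requires $u^\top\tilde y\le\|\Pi_r\tilde y\|\le\eta/(2r)$, which has probability at most $4r^2/\eta^2\le1/\tau$.
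\end{proof}

\subsection{Proofs in Section 3}

A uniform pairing can be generated by repeatedly choosing any unpaired half-edge and \emph{exposing} its partner, which is uniform among the eligible unpaired half-edges. Every nonempty $\Hcal_{ab}$ has at least $\theta n$ elements.

Call a vertex {\bf $r$-bad} if its ball of radius $r$ induces a subgraph with a cycle, counting loops and double edges. For fixed $r$, exploring this ball takes $O(1)$ exposures, each of which hits a previously seen vertex with probability $O(1/n)$. So whp at most $\sqrt n$ vertices are $r$-bad.

If $v$ is not $r$-bad, its $r$-color determines its ball of radius $r$ as a rooted tree with types. Indeed, the color of a vertex lists the colors of its neighbors at one depth less. Deleting one copy of its parent's color from this list leaves the colors of its children, and we can continue outward from the root.

\begin{proof}[Proof of Lemma \ref{lem:small}]
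Put $\zeta=\eps/8$, $h=\lceil8/\eps\rceil$ and $m_0=\Delta h$. We first record two standard properties of $G$.

\emph{Small sets span few edges.} Let $|S|=k\le\alpha n$, where $\alpha\le\theta/(4\Delta)$. Exposing the partners of the half-edges of $S$ takes at most $\Delta k$ steps. Each step lands in $S$ with conditional probability at most $2\Delta k/(\theta n)$. The probability that some such set spans more than $(1+\zeta)k$ edges is therefore at most
\[
\sum_{1\le k\le\alpha n}\Big(\frac{en}{k}\Big)^k2^{\Delta k}\Big(\frac{2\Delta k}{\theta n}\Big)^{(1+\zeta)k}
=\sum_{1\le k\le\alpha n}\big(A_0(k/n)^\zeta\big)^k,
\]
where $A_0$ does not depend on $\alpha$. Choose $\alpha$ with $A_0\alpha^\zeta\le1/2$. The sum tends to zero by dominated convergence. So whp, writing $\bar d(S)$ for the average degree in $G$ of the vertices of $S$,
\begin{equation}\label{eq:sparse}
|\partial S|/|S|\ge\bar d(S)-2-2\zeta\qquad\text{whenever }1\le|S|\le\alpha n.
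\end{equation}

\emph{Small trees have many copies.} Consider a tree whose vertices carry types that occur in the model. Call it \emph{admissible} if no vertex has more neighbors in any community than its type allows. There are boundedly many admissible trees with at most $m_0$ vertices. We claim that, for some $c>0$, whp each has at least $cn$ disjoint type-preserving copies in $G$, not necessarily induced.

Fix such a tree and make $\lfloor\theta n/(2m_0)\rfloor$ attempts to grow it. Each attempt starts at an untouched vertex of the root's type and exposes the required edges one at a time. It stops if a partner is not on an untouched vertex of the required type. At most $\theta n/2$ vertices are ever touched, so each exposure succeeds with conditional probability at least $\theta/(2\Delta)$. The number of successful attempts thus dominates a binomial variable with success probability $(\theta/(2\Delta))^{m_0}$, which proves the claim.

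Let $\bar d(T)$ be the average of the degrees prescribed by the types of an admissible tree $T$. The vertex set of any copy of $T$ satisfies
\begin{equation}\label{eq:copy}
|\partial T|/|T|\le\bar d(T)-2+2/|T|.
\end{equation}

\emph{Choosing the tree.} Passing to a suitable component of $C$ does not increase $|\partial C|/|C|$, so assume that $C$ is connected. If $C$ induces a tree with fewer than $h$ vertices, use that tree. The right side of \eqref{eq:copy} is then $|\partial C|/|C|$.

Otherwise there is an admissible tree $T_0$ with at least $h$ vertices and $\bar d(T_0)=\bar d(C)$. If $|C|\ge h$, take a spanning tree of $C$. If $|C|<h$, take a spanning tree and an edge $uv$ of $C$ outside it. Form $h$ copies of the spanning tree, and join $u$ in each copy to $v$ in the next.

A tree of maximum degree at most $\Delta$ with more than $\Delta h$ vertices can be split into two subtrees with at least $h$ vertices each, by cutting off the largest branch at a centroid. So $T_0$ splits into admissible subtrees with sizes in $[h,m_0]$. One of them has $\bar d(T)\le\bar d(C)$. By \eqref{eq:sparse} and \eqref{eq:copy}, its copies satisfy
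\[
|\partial T|/|T|\le|\partial C|/|C|+2\zeta+2/h\le|\partial C|/|C|+\eps/2.\qedhere
\]
\end{proof}

For Lemma \ref{lem:spread} we need to know how a cluster chosen from the graph responds to rewiring. An {\bf $s$-resampling} of $M$ keeps each pair independently with probability $s$, and completes the set $F$ of kept pairs to a pairing $M'$ uniformly at random. All pairings have the same number of pairs. Hence, if $M$ is uniform, then $M$ and $M'$ are independent uniform completions of $F$, given $F$.

An {\bf $r$-rule} assigns to each pairing $M$ the law of a random vector $z\in[-1,1]^V$, subject to three conditions:
\begin{enumerate}
\item[(a)] the law depends only on $G(M)$, and relabeling the graph by a type-preserving permutation of $V$ relabels $z$ in the same way;
\item[(b)] $\|\Pi_rz\|\le\sqrt n/r$ always, where $\Pi_r$ is computed in $G(M)$;
\item[(c)] $z=0$ if $G(M)$ has more than $\sqrt n$ vertices that are $r$-bad.
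\end{enumerate}
Given two pairings, draw $z$ and $z'$ from them independently and put $Q(M,M')=z^\top z'/n$.

\begin{lemma}\label{lem:chaos}
For all $s,\gamma\in(0,1)$ there are $r$, $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $M$ is uniform and $M'$ is its $s$-resampling, then every $r$-rule satisfies
\[
\PP\{|Q(M,M')|>\gamma\}\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the case $s\le1/(2\Delta)$.} Put $h=\lceil16/\gamma\rceil$ and view $F$ as a graph on $V$. If the component of $v$ in $F$ is a tree with at most $h$ vertices, the \emph{shape} of $v$ is the isomorphism class of that tree, with its types, rooted at $v$. Let $\mathcal O$ be the finite set of possible shapes, $V_o$ the set of vertices of shape $o$, and $V_\infty$ the set of vertices with no shape. Define
\[
r=\max\{h,\lceil8|\mathcal O|/\gamma\rceil\},\qquad S_o=\sum_{v\in V_o}z_v.
\]

Condition on $(M,z)$ with $z\ne0$, since otherwise $Q=0$. The pairs are still kept independently, and the expected size of the component of $v$ is at most $\sum_{j\ge0}(s\Delta)^j\le2$. If this component has at most $h$ vertices and contains a cycle, then $v$ is $r$-bad. By Markov's inequality and (c), $\EE|V_\infty|\le\gamma n/8+\sqrt n$.

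If $v$ is not $r$-bad, then $\PP\{v\in V_o\}$ is determined by its $r$-color. These probabilities therefore agree, outside at most $\sqrt n$ vertices, with a vector $f_o\in[0,1]^V$ in the range of $\Pi_r$. By (b),
\[
|\EE S_o|\le|f_o^\top\Pi_rz|+\sqrt n\le n/r+\sqrt n.
\]
Changing whether one pair is kept moves at most $2h$ vertices between the sets $V_o$ and $V_\infty$ or among the $V_o$. The bounded differences inequality, applied to $|V_\infty|$ and to each $S_o$, shows that with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:balanced}
|V_\infty|\le\gamma n/4,\qquad \sum_o|S_o|\le2|\mathcal O|n/r\le\gamma n/4.
\end{equation}

Let $\Gamma$ be the group of type-preserving automorphisms of the graph $F$ that fix $V_\infty$ pointwise. Each $g\in\Gamma$ extends to a permutation of the half-edges that preserves $F$ and every $\Hcal_{ab}$, because $v$ and $g(v)$ have equally many unpaired half-edges aimed at each community. So $g$ preserves the law of the graph of a uniform completion of $F$. By (a), it preserves the law of $z'$ given $F$. Since $z$ and $z'$ are independent given $F$, we may replace $z'$ by $z'\circ g$, with $g$ uniform in $\Gamma$, without changing the law of $Q$.

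Now condition on $(F,z,z')$ and consider $Y=\sum_{v\notin V_\infty}z_vz'_{g(v)}$. The orbits of $\Gamma$ outside $V_\infty$ are the nonempty sets $V_o$. Therefore
\[
|\EE Y|=\Big|\sum_{o:V_o\ne\emptyset}\frac{S_o}{|V_o|}\sum_{u\in V_o}z'_u\Big|\le\sum_o|S_o|.
\]
To show concentration, reveal $g$ one component at a time, as in \citet{Mau79}. Let $\psi_1,\psi_2$ be two possible values of $g$ on the next component, with images $U_1,U_2$. Let $\iota\in\Gamma$ act as $\psi_2\psi_1^{-1}$ on $U_1$, as the inverse of this map on $U_2$ if $U_2\ne U_1$, and as the identity elsewhere. Then $g\mapsto\iota g$ is a bijection between the two sets of continuations, and it changes $Y$ by at most $4h$. Azuma's inequality gives
\[
\PP\{|Y-\EE Y|>\gamma n/2\}\le2\exp\big(-\gamma^2n/(128h^2)\big).
\]
The vertices of $V_\infty$ contribute at most $|V_\infty|$ to $n|Q|$. Together with \eqref{eq:balanced}, this proves the lemma for $s\le1/(2\Delta)$.

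\medskip
\emph{Step 2: repeated resampling.} For general $s$, choose an integer $t\ge1$ with $s^t\le1/(2\Delta)$, and put $\gamma_0=(\gamma/4)^t$. Let $r$ and $c_1$ be the constants of Step 1 for $(s^t,\gamma_0)$. Let $M_0$ be uniform, and let $M_i$ be an $s$-resampling of $M_{i-1}$ for $1\le i\le t$. We show that
\begin{equation}\label{eq:tsteps}
\PP\{|Q(M_0,M_t)|>\gamma_0\}\le e^{-c_1n/5}.
\end{equation}
Let $F$ be the set of pairs of $M_0$ that are kept in all $t$ rounds, and let $M^*$ be a fresh uniform completion of $F$. Then $M^*$ is an $s^t$-resampling of $M_0$, so Step 1 applies to it. The pairing $M_t$ also completes $F$, but need not be uniform. We compare the two laws.

For a completion $W$ of $F$, the pairs of $M_0\setminus F$ and $W\setminus F$ form alternating cycles on the half-edges. The length of a cycle is its number of $W$-pairs, so a pair common to both has length one. Let $J(W)$ be the number of cycles. The \emph{pattern} of $W$ records the multiset of cycle lengths in each block.

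Two completions with the same pattern differ by a permutation of the half-edges that preserves $M_0$, $F$ and every $\Hcal_{ab}$. Resampling commutes with such permutations, since it ignores which vertex owns a half-edge. Given $(M_0,F)$, the law of $M_t$ is therefore constant on each pattern.

Next, generate $M^*$ one cycle at a time. Suppose that $u$ pairs remain to be formed in a block when a new cycle is started. In an off-diagonal block, its length is uniform on $\{1,\dots,u\}$. In a diagonal block, it has length $\ell\le u$ with probability
\[
\frac{1}{2u-2\ell+1}\prod_{i=1}^{\ell-1}\frac{2u-2i}{2u-2i+1}\ge\frac1{2u-1}.
\]
Both probabilities are at least $1/(\Delta n)$, so $M^*$ has the pattern of $W$ with probability at least $(\Delta n)^{-J(W)}$. The same pattern has probability at most one under $M_t$, and both laws are constant on it. Hence
\begin{equation}\label{eq:dominate}
\PP\{M_t=W\mid M_0,F\}\le(\Delta n)^{J(W)}\,\PP\{M^*=W\mid M_0,F\}.
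\end{equation}

It remains to bound $J(M_t)$, now without conditioning. In each round, insert the new pairs one at a time. At every moment the union of $M_0$ and the current partial pairing consists of alternating cycles and paths. An insertion closes a cycle only if it joins the two ends of a path. When $u$ pairs remain to be formed in the block, this has conditional probability at most $1/u$. Each cycle counted by $J(M_t)$ was closed by its most recently inserted pair, so $J(M_t)$ is at most the total number of closings. There are $t$ rounds and at most $q^2$ blocks, and so
\[
\EE\,(\sqrt n)^{J(M_t)}\le\prod_{u=1}^{\Delta n}\Big(1+\frac{\sqrt n}{u}\Big)^{tq^2}=e^{O(\sqrt n\log n)}.
\]
For $j=c_1n/(2\log(\Delta n))$, Markov's inequality gives $\PP\{J(M_t)>j\}\le e^{-c_1n/4+o(n)}$. By \eqref{eq:dominate} and Step 1, the left side of \eqref{eq:tsteps} is at most
\[
(\Delta n)^je^{-c_1n}+\PP\{J(M_t)>j\}\le e^{-c_1n/2}+e^{-c_1n/4+o(n)}.
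\]
This proves \eqref{eq:tsteps}.

\medskip
\emph{Step 3: from $t$ rounds to one.} This is a discrete-time form of the H\"older argument of \citet{Cha09}. Let $P$ be the Markov operator of one $s$-resampling, acting on $L^2$ of the uniform law on pairings. If $F_1$ is the set kept in the first round, then
\[
\langle f,Pf'\rangle=\EE\big[\,\EE[f(M_0)\mid F_1]\ \EE[f'(M_0)\mid F_1]\,\big].
\]
So $P$ is self-adjoint with spectrum in $[0,1]$. For an even integer $k$, define the tensor-valued function $f(M)=n^{-k/2}\,\EE[z^{\otimes k}\mid M]$, which satisfies $\|f(M)\|\le1$. Summing the spectral measures of its coordinates gives a measure $\nu$ on $[0,1]$, of mass at most one, such that
\[
\EE\,Q(M_0,M_i)^k=\EE\langle f(M_0),f(M_i)\rangle=\int x^i\,d\nu(x)\qquad(1\le i\le t).
\]
By H\"older's inequality, $\EE\,Q(M_0,M_1)^k\le(\EE\,Q(M_0,M_t)^k)^{1/t}$.

Let $k$ be the largest even integer with $\gamma_0^k\ge e^{-c_1n/5}$, so that $k=\Omega(n)$. Since $|Q|\le1$, \eqref{eq:tsteps} gives $\EE\,Q(M_0,M_t)^k\le2\gamma_0^k$. Hence $\EE\,Q(M_0,M_1)^k\le2(\gamma/4)^k$, and Markov's inequality yields
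\[
\PP\{|Q(M_0,M_1)|>\gamma\}\le2\cdot4^{-k}=e^{-\Omega(n)}.
\]
None of the constants depends on the rule.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Apply Lemma \ref{lem:chaos} with $s=1-\zeta/\Delta$ and $\gamma$, and call its constants $r$ and $c_0$. Let $G=G(M)$, and let $F$ be the kept set. Whp at most $\zeta n$ pairs are dropped and $G$ has at most $\sqrt n$ vertices that are $r$-bad.

For integers $1\le k<n$ and $0\le b\le\Delta n$, let $\mathcal S_{k,b}(M)$ be the family of sets $D$ with $|D|=k$, $|\partial D|=b$ and $\|\Pi_rx_D\|\le1/r$, all computed in $G(M)$. Declare the family empty if $G(M)$ has more than $\sqrt n$ vertices that are $r$-bad. Let $z=\Kb\one_D$ for a uniform member $D$, or $z=0$ if there is none. This is an $r$-rule. Put
\[
a(F)=\PP\{\mathcal S_{k,b}(M)\ne\emptyset\mid F\},\qquad
\psi(F)=\PP\{|Q(M,M')|>\gamma\mid F\}.
\]
Conditioning on $F$ gives the first of the following bounds. Lemma \ref{lem:chaos} and Markov's inequality give the second:
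\[
\PP\{\mathcal S_{k,b}(M)\ne\emptyset,\ a(F)<e^{-c_0n/8}\}\le e^{-c_0n/8},\qquad
\PP\{\psi(F)>e^{-c_0n/2}\}\le e^{-c_0n/2}.
\]
There are $O(n^2)$ choices of $(k,b)$. So, with probability tending to one over $(M,F)$, none of these events occurs and both properties in the first paragraph hold. Fix such an outcome.

Given $C$ as in the lemma, take $k=|C|$ and $b=|\partial C|$. Then $\mathcal S_{k,b}(M)$ is nonempty. Draw a uniform completion $W$ of $F$ conditioned on $\mathcal S_{k,b}(W)\ne\emptyset$, and let $\pi$ be the law of a uniform member $D$ of that family. Every edge of $G$ that crosses $D$ either belongs to $F\subseteq W$ or was dropped. So the boundary of $D$ in $G$ has size at most $b+\zeta n$. Finally, two independent draws from $\pi$ satisfy
\[
\PP\{|\one_D^\top\Kb\one_{D'}|>\gamma n\}=\psi(F)/a(F)^2\le e^{-c_0n/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
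We use the following inequality of \citet{Mar86}. If $\nu$ is a product law on $\{0,1\}^k$ and $\nu'$ is any law on that set, there is a coupling of the two with expected Hamming distance at most $\sqrt{k\KL(\nu'\|\nu)/2}$.

Put $b=p(1-p)\ge\alpha/2$ and $z=\Kb\one_D=\one_D-p\one$, and let $z'$ be an independent copy. For $S\subseteq V$, let $\pi_S$ be the law of $\one_D$ restricted to $S$, and let $\nu_S$ be the product Bernoulli$(p)$ law on $S$. For $x,x'\in\{0,1\}$,
\[
\frac{\one\{x=x'\}}{p^x(1-p)^{1-x}}=1+\frac{(x-p)(x'-p)}{b}.
\]
By Jensen's inequality and this identity,
\[
\KL(\pi_S\|\nu_S)\le\log\sum_x\frac{\pi_S(x)^2}{\nu_S(x)}=\log\EE\prod_{v\in S}\Big(1+\frac{z_vz'_v}{b}\Big).
\]
Assign the vertices independently and uniformly to $N$ parts, and let $S$ be one of the parts. A second use of Jensen's inequality gives
\[
\EE_S\KL(\pi_S\|\nu_S)\le\log\EE\prod_{v\in V}\Big(1+\frac{z_vz'_v}{Nb}\Big)\le\log\EE\exp\Big(\frac{z^\top z'}{Nb}\Big),
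\]
where we used that every factor is nonnegative. We always have $z^\top z'\le nb$. Since the law is spread and $1/N\le c$, the last expectation is at most
\[
e^{\gamma n/(Nb)}+e^{-cn}e^{n/N}\le2e^{\gamma n/(Nb)}.
\]
Some fixed partition, possibly with empty parts, therefore satisfies
\[
\sum_{j=1}^N\KL(\pi_{V_j}\|\nu_{V_j})\le N\log2+\gamma n/b\le2\gamma n/b.
\]
For each $j$, take Marton's coupling of $\pi_{V_j}$ and $\nu_{V_j}$. Given $D$, draw the restriction of $\one_B$ to $V_j$ from the conditional law in that coupling, independently over $j$. Each restriction has law $\nu_{V_j}$. By the Cauchy--Schwarz inequality,
\[
\EE|B\triangle D|\le\sum_j\sqrt{|V_j|\KL(\pi_{V_j}\|\nu_{V_j})/2}\le n\sqrt{\gamma/b}\le n\sqrt{2\gamma/\alpha}.\qedhere
\]
\end{proof}

\subsection{Proofs in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
In both models $\Pi_r=\Pi_0$ for all $r$.

\emph{Lower bound.} Every cut of an unweighted graph and every real $\lambda$ satisfy
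\begin{equation}\label{eq:integer}
\|(\Lb-\lambda\Ib)x_C\|\ge\dist(\lambda,\ZZ).
\end{equation}
To see this, put $p=|C|/n$, $a=\dist(\lambda(1-p),\ZZ)$ and $b=\dist(\lambda p,\ZZ)$. The vector $\Lb\one_C$ has integer entries. So the entries of $(\Lb-\lambda\Ib)(\one_C-p\one)$ have absolute value at least $a$ on $C$ and at least $b$ on $\bar C$. Hence
\[
\|(\Lb-\lambda\Ib)x_C\|^2\ge\frac{a^2}{1-p}+\frac{b^2}{p}\ge(a+b)^2\ge\dist(\lambda,\ZZ)^2.
\]

In a lift, $\Lb$ commutes with $\Pi_0$. \citet{Bor20} proved that, for a random lift of a fixed connected $d$-regular graph with $d\ge3$, the adjacency operator on $\ker\Pi_0$ has norm at most $2\sqrt{d-1}+o(1)$ in probability. So for any fixed $\lambda\in(0,\lambda_*)$, whp the spectrum of $\Lb$ on $\ker\Pi_0$ lies in $[\lambda,2d]$. Every $u\in\ker\Pi_0$ then satisfies
\[
\|(\Lb-\lambda\Ib)u\|^2\le2d\,u^\top(\Lb-\lambda\Ib)u.
\]
Let $C$ attain $\rho_c$ and take $u=x_C-\Pi_0x_C$. Since $\|u-x_C\|\le1/r_n\to0$, \eqref{eq:integer} gives $\dist(\lambda,\ZZ)^2\le2d(\rho_c-\lambda)+o(1)$. Now take $\lambda$ close to $\lambda_*$.

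\emph{Upper bound.} We use the known Gaussian construction of \citet{CGHV15} and \citet{Lyo17}. Fix an integer $h\ge1$ and a graph $G$ with at most $\sqrt n$ vertices that are $(h+1)$-bad. For independent standard normal variables $g_u$, put
\[
Z_v=\sum_{u:\,\dist_G(u,v)\le h}(d-1)^{-\dist_G(u,v)/2}g_u,\qquad C=\{v:Z_v>0\}.
\]
If neither end of an edge $vw$ is $(h+1)$-bad, the correlation of $Z_v$ and $Z_w$ is
\[
\omega_h=\frac{2h/\sqrt{d-1}}{1+hd/(d-1)},
\]
and the edge is cut with probability $\arccos(\omega_h)/\pi$. Each vertex lies in $C$ with probability $1/2$. Each vertex or edge indicator is independent of all but boundedly many others. By Chebyshev's inequality, some realization of $C$ therefore contains half of every community up to $O(\sqrt n)$ vertices and has
\[
|\partial C|=\frac{dn}{2\pi}\arccos\omega_h+O(\sqrt n).
\]
For this set $\|\Pi_0x_C\|=O(n^{-1/2})\le1/r_n$, so $\rho_c\le\frac{2d}{\pi}\arccos\omega_h+o(1)$. Finally, $\omega_h\to2\sqrt{d-1}/d$ as $h\to\infty$.
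\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Let $\Pi$ be the projection onto the vectors that are constant on the cubic part. For $C\in\Ccal(\rho)$, the spectral gap of that part gives $\lambda_0\|x_C-\Pi x_C\|^2\le x_C^\top\Lb x_C\le\rho$. So $\|\Pi\tilde y\|^2$ is $\chi^2_m$ under the null, and has noncentrality at least $(1-\rho/\lambda_0)\eta^2$ under the alternative. By Chebyshev's inequality, thresholding it gives vanishing risk when $\eta=\omega(m^{1/4})$.

Conversely, the path contains $\Omega(m)$ disjoint intervals of $\lceil4/\rho\rceil$ vertices each. Any nonempty union $B$ of them has $|\partial B|\le\rho|B|/2$ and $|B|\le n/2$, so $B\in\Ccal(\rho)$. Use the prior of Case 1 in the proof of Theorem \ref{thm:lower}, with $s$ of order $\sqrt m$. By \eqref{eq:second} and \eqref{eq:blocks}, the risk tends to one when $\eta=o(m^{1/4})$.
\end{proof}

\end{document}
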